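\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\emax}{E_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Bethe Approximation, Odd Cycles and Stable Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bethe approximation estimates the partition function of a factor graph by optimizing over local marginals. Straszak and Vishnoi proved that it is a lower bound when the graph is bipartite and the local polynomials are real stable. Without bipartiteness this fails: on a triangle, the partition function can vanish while its Bethe approximation is positive.

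We ask how many edge constraints must be given up to restore the lower bound on an arbitrary graph. We show that breaking each edge $e$ with probability at most $\gamma_e$ suffices for all real stable local functions if and only if $\gamma$ sums to at least one on every odd cycle. In particular, if no odd cycle is shorter than $L$, a $1/L$ fraction of the $m$ edges suffices. For soft constraints of strength $t$ we obtain the sharp inequality $Z\geq(1-t^L)^{m/L}Z_B$. With all cycles in place of the odd ones, the same results hold for Hurwitz stable polynomials, and they give a lower bound under stability with respect to a disc. The proofs rest on a correlation inequality, obtained by giving each factor its own zero-free half-plane and rotating these half-planes gradually along the graph.
\end{abstract}

\section{Introduction}

A factor graph describes a function of many variables as a product of local terms. Its partition function, the sum of this product over all configurations, encodes counting problems from combinatorics, coding theory and statistical physics. A standard estimate for it is the Bethe approximation, the optimization problem whose stationary points are the fixed points of belief propagation \cite{YFW05}. The estimate is exact on trees, but on graphs with cycles it can err in either direction.

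\smallskip
Two large classes of binary models are known in which the error has a fixed sign. The Bethe approximation is a lower bound for log-supermodular local functions \cite{Ruozzi12}. It is also a lower bound for bipartite normal factor graphs whose local polynomials are real stable \cite{SV17}. The second result contains the permanent inequalities of Schrijver and Gurvits \cite{Schrijver98,Gurvits11}.

\smallskip
It is remarked in \cite{SV17} that bipartiteness costs nothing, since every normal factor graph has an equivalent bipartite form. However, subdividing an edge inserts an equality constraint, and its polynomial $1+xy$ is not real stable. The hypothesis is in fact essential: a triangle has no perfect matching, although the Bethe approximation estimates that it has one. This leaves the question of how much the odd cycles of a stable factor graph can cost.

\medskip
We measure this cost by allowing the two ends of an edge to disagree about its value. One could cut edges until the graph is bipartite, but that may remove a constant fraction of the edges even when all odd cycles are long. We show that cutting the odd cycles \emph{fractionally} is both sufficient and necessary. The same argument gives a sharp lower bound for models with soft constraints. It also applies to other zero-free regions, which confirms a suggestion made in \cite{SV17}.

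\section{Factor Graphs and Bethe Approximation}

\subsection{Factor Graphs}

A normal factor graph (NFG) $G=(F,E,\{g_a\}_{a\in F})$ consists of a finite graph $(F,E)$ without loops, possibly with parallel edges, and local functions $g_a:\{0,1\}^{\partial a}\to\R_{\geq0}$, none identically zero. Here $\partial a$ is the set of edges at the factor $a$, and we write $m=|E|$. The partition function and the local polynomials are
\[
Z(G):=\sum_{\sigma\in\{0,1\}^E}\prod_{a\in F}g_a(\sigma_{\partial a}),
\qquad
h_a(x):=\sum_{\sigma\in\{0,1\}^{\partial a}}g_a(\sigma)x^\sigma .
\]
A real polynomial is \emph{real stable} if it does not vanish when all variables have positive imaginary part. It is \emph{Hurwitz stable} if it does not vanish when all variables have positive real part. For nonnegative coefficients the first property implies the second (Lemma~\ref{lem:local}).

A \emph{half-edge} is a pair $(a,e)$ with $e\in\partial a$. Let $I$ be the set of half-edges, and let $e',e''$ be the two halves of $e$. A \emph{relaxed configuration} is a vector $\omega\in\{0,1\}^I$. Its weight is $g(\omega):=\prod_a g_a(\omega_a)$, where $\omega_a$ is its restriction to the half-edges at $a$. The edge $e$ is \emph{broken} if $\omega_{e'}\neq\omega_{e''}$, and $b_e(\omega)$ is the indicator of this event. We write $Z_j(G)$ for the total weight of relaxed configurations with exactly $j$ broken edges, so that $Z_0(G)=Z(G)$.

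For $z\in(0,1]^E$, the \emph{softening} $G_z$ is the NFG obtained by subdividing each edge $e$ with a factor $k_e(\sigma,\tau):=z_e^{|\sigma-\tau|}$. Its edges are the half-edges of $G$, and
\[
Z(G_z)=\sum_\omega g(\omega)z^{b(\omega)} .
\]
Throughout the paper, $z_e$ is tied to the \emph{strength} $t_e\in[0,1)$ of the edge by
\[
t_e=\frac{1-z_e}{1+z_e},\qquad z_e=\frac{1-t_e}{1+t_e}.
\]
At strength $0$ the edge is cut, and the hard constraint returns as $t_e\to1$. For $C\subseteq E$ we put $t^C:=\prod_{e\in C}t_e$.

\subsection{Bethe Approximation}

For $f:\{0,1\}^n\to\R_{\geq0}$ and $p\in[0,1]^n$, let
\[
\emax(f,p):=\max_\alpha\ \sum_\sigma\alpha(\sigma)\log\frac{f(\sigma)}{\alpha(\sigma)},
\]
where $\alpha$ ranges over the distributions on the support of $f$ with mean $p$. The value is $-\infty$ if there is no such distribution. We use the following standard facts (see \cite{WJ08}). The objective is at most $\log\sum_\sigma f(\sigma)$ for every distribution $\alpha$. On the convex hull of the support, the maximizer is unique and $\emax(f,\cdot)$ is continuous. In the relative interior of this hull, the maximizer is proportional to $f(\sigma)x^\sigma$ for some $x>0$.

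With $H$ the binary entropy, the Bethe partition function is given by
\[
\log Z_B(G):=\max_{\beta\in[0,1]^E}B(\beta),
\qquad
B(\beta):=\sum_{a\in F}\emax(g_a,\beta_{\partial a})-\sum_{e\in E}H(\beta_e).
\]
For $G_z$ the corresponding objective is the following function of $p\in[0,1]^I$:
\begin{equation}\label{eq:Bz}
B_z(p):=\sum_{a\in F}\emax(g_a,p_a)+\sum_{e\in E}\emax\big(k_e,(p_{e'},p_{e''})\big)-\sum_{j\in I}H(p_j).
\end{equation}
For a distribution $\nu$ on relaxed configurations we put
\[
\cF(\nu):=\sum_\omega\nu(\omega)\log\frac{g(\omega)}{\nu(\omega)} .
\]
If $\nu$ never breaks an edge, then $\cF(\nu)\leq\log Z(G)$.

\subsection{Related Work}

The bipartite theorem of Straszak and Vishnoi \cite{SV17} builds on an inequality of Anari and Oveis Gharan \cite{AO17}. Chertkov, Chernyak and Maximov \cite{CCM18} recast the argument as monotonicity of the Bethe approximation under edge contraction, for bi-stable polynomials. These proofs all need the two halves of an edge to be positively correlated when the edge is contracted. An odd cycle reverses this sign.

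For matchings there is a classical way around odd cycles. A perfect matching of the bipartite double cover is a cycle cover of the original graph (see \cite{AF08}), and one can discard a vertex from each odd cycle. This uses a decomposition into cycles that general stable factors do not provide. For the permanent, sharp bounds in the direction opposite to ours are due to Anari and Rezaei \cite{AR19} and, in terms of the girth, to Dong and Jain \cite{DJ26a}.

Zero-free regions allow one to compare locally isomorphic graphs by truncating the Taylor series of $\log Z$ \cite{Barvinok16,Regts18}. For a graph of odd girth $L$ and its double cover, with edges of strength $t$, this leaves an error of order $m\sum_{k\geq L}t^k/k$. Our bound keeps only the terms with $k$ divisible by $L$. As $t\to1$ it is smaller by a factor of order $L$, and this gain is what allows us to treat hard constraints.

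We use several known tools. Integrating a correlation inequality along a family of activities appears in Csikv\'ari's work on bipartite matchings \cite{Csikvari16}, which uses an inequality of Heilmann and Lieb \cite{HL72}. A version with prescribed marginals appears in \cite{DJ26b}. The contraction lemma is due to Asano and Ruelle \cite{Ruelle71}. Wagner \cite{Wagner09} propagated zero-free sectors and discs through subgraph counting models. Our gradually varying rotation is in the spirit of the complex shifts of McBryan and Spencer \cite{MS77}.

\section{Our Contribution}

The results hold in each of two settings, which come with a family $\cC$ of cycles of $G$.
\begin{itemize}
\item[(R)] Every $h_a$ is real stable, and $\cC$ is the family of odd cycles.
\item[(H)] Every $h_a$ is Hurwitz stable, and $\cC$ is the family of all cycles.
\end{itemize}
A vector $\gamma\in\R_{\geq0}^E$ is a \emph{fractional transversal} of $\cC$ if $\sum_{e\in C}\gamma_e\geq1$ for all $C\in\cC$. If no cycle of $\cC$ is shorter than $L$, then $\gamma_e\equiv1/L$ is an example.

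\subsection{Lower Bound with Broken Edges}

Our main result says that any pseudo-marginals can be rounded to a true distribution with no loss in the Bethe objective, at the price of breaking few edges.

\begin{theorem}[\textbf{Lower Bound on Arbitrary Graphs}]\label{thm:hard}
Assume (R) or (H), and let $\gamma$ be a fractional transversal of $\cC$. For every $\beta\in[0,1]^E$ with $B(\beta)>-\infty$ there is a distribution $\nu$ on relaxed configurations such that
\begin{enumerate}
\item[(i)] both halves of each edge $e$ have mean $\beta_e$;
\item[(ii)] each edge $e$ is broken with probability at most $2\gamma_e\sqrt{\beta_e(1-\beta_e)}$, hence at most $\gamma_e$;
\item[(iii)] $\cF(\nu)\geq B(\beta)$.
\end{enumerate}
Conversely, suppose $\gamma\geq0$ is not a fractional transversal of $\cC$. Then the same graph carries local functions of the respective type with $Z_B(G)>0$, for which every $\nu$ with $\cF(\nu)>-\infty$ breaks some edge $e$ with probability greater than $\gamma_e$.
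\end{theorem}

For a bipartite graph in setting (R) we may take $\gamma=0$, and we recover the inequality $Z(G)\geq Z_B(G)$ of \cite{SV17}. At the other extreme are non-bipartite Ramanujan graphs of fixed degree and logarithmic girth \cite{LPS88}. They cannot be made bipartite without deleting $\Omega(m)$ edges, yet the theorem breaks only $O(m/\log m)$. No assumption is made on the degrees or on the sizes of the weights.

The theorem has the following counting form.

\begin{corollary}\label{cor:count}
Under the hypotheses of Theorem~\ref{thm:hard}, for every integer $k\geq1+2\sum_e\gamma_e\sqrt{\beta_e(1-\beta_e)}$,
\[
Z_0(G)+Z_1(G)+\dots+Z_k(G)\ \geq\ \frac{\exp B(\beta)}{2k+4}.
\]
In particular, if no cycle of $\cC$ is shorter than $L$ and $k=\lceil m/L\rceil+1$, the left side is at least $Z_B(G)/(2k+4)$.
\end{corollary}

\subsection{Lower Bound on the Partition Function}

When the edges are soft, we can bound the partition function itself.

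\begin{theorem}[\textbf{Lower Bound for Soft Edges}]\label{thm:soft}
Assume (R) or (H), and let $\gamma$ be a fractional transversal of $\cC$. For all strengths $t\in[0,1)^E$,
\[
Z(G_z)\ \geq\ Z_B(G_z)\prod_{e\in E}\Big(1-t_e^{1/\gamma_e}\Big)^{\gamma_e},
\]
where a factor with $\gamma_e=0$ equals $1$. If all strengths equal $t$ and no cycle of $\cC$ is shorter than $L$, then $Z(G_z)\geq(1-t^L)^{m/L}Z_B(G_z)$.
\end{theorem}

The bound is attained on disjoint unions of odd cycles, for arbitrary strengths in $(0,1)$ and a suitable $\gamma$; see Appendix~\ref{sec:examples}. Many models become soft after a change of basis, which gives bounds for the original NFG.

\begin{corollary}\label{cor:gauge}
The inequality $Z(G)\geq(1-t^L)^{m/L}Z_B(G)$ holds in each of the following cases.
\begin{enumerate}
\item[(a)] No odd cycle is shorter than $L$. Every $h_a$ is real stable, with $h_a(0)>0$ and $\sum_j\partial_jh_a(0)\leq\Lambda h_a(0)$, where $\Lambda>0$. Here
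$t=\frac{\sqrt{1+\Lambda^2}-1}{\sqrt{1+\Lambda^2}+1}$.
\item[(b)] No cycle is shorter than $L$. No $h_a$ vanishes when all its variables have modulus less than $R$, where $R>1$. Here $t=R^{-2}$.
\end{enumerate}
\end{corollary}

Part (a) is an equality for the monomer--dimer model on an odd cycle of length $L$, at every activity. Part (b) is a bound under stability with respect to a disc, of the kind anticipated in \cite{SV17}.

\subsection{Discussion}

Theorem~\ref{thm:hard} determines exactly which breaking probabilities suffice for all stable models on a given graph. We do not claim that its dependence on $\beta_e$ is optimal away from $\beta_e=1/2$. For perfect matchings in $d$-regular graphs on $n$ vertices it breaks up to $n\sqrt{d-1}/L$ edges, whereas the cycle decomposition leaves at most $n/L$ vertices uncovered. It would be interesting to know whether $\sqrt{\beta_e(1-\beta_e)}$ can be replaced by $\min(\beta_e,1-\beta_e)$ in general. We also leave open the best constant in Corollary~\ref{cor:gauge}(b).

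\section{Soft Edges via Polynomials}

\subsection{Local Polynomials and Discs}

We encode the relaxed configurations by a multi-affine polynomial in variables $(u_j)_{j\in I}$:
\begin{equation}\label{eq:cayley}
\widehat g(u):=\sum_\omega g(\omega)\prod_{j\in I}\big(1+(-1)^{\omega_j}u_j\big)
=\prod_{j\in I}(1+u_j)\prod_{a\in F}h_a\Big(\frac{1-u_a}{1+u_a}\Big),
\end{equation}
where the fraction is taken coordinatewise. For $s\in\R$, let $D(s)$ be the open disc having the segment from $-i\exp(-s)$ to $i\exp(s)$ as a diameter. It contains $0$, and its boundary passes through $\pm1$. In particular $D(0)$ is the unit disc $\D$.

Hurwitz stability provides one zero-free disc for each factor. Real stability provides the whole family.

\begin{lemma}\label{lem:local}
A real stable polynomial $h$ with nonnegative coefficients is Hurwitz stable. More generally, for every $s\in\R$ we have $h\big(\frac{1-u}{1+u}\big)\neq0$ when all coordinates of $u$ lie in $D(s)$.
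\end{lemma}

\begin{proof}
The map $u\mapsto\frac{1-u}{1+u}$ sends $1,-1,0$ to $0,\infty,1$. So it sends $D(s)$ to an open half-plane $\Pi$ that contains $1$ and has $0$ on its boundary. For $s=0$ this is the right half-plane. By \cite[Theorem 4.5]{BBL09}, the homogenization of a real stable polynomial with nonnegative coefficients is real stable. Being homogeneous, it stays nonzero when all variables are rotated from the upper half-plane into $\Pi$. Set the homogenizing variable to $1\in\Pi$.
\end{proof}

\subsection{Soft Edges as Contractions}

For an edge $f$ and $t\in\C$, define the linear operator
\[
\Phi_f^{t}(P):=\big(1+t\,\partial_{u_{f'}}\partial_{u_{f''}}\big)P\,\big|_{u_{f'}=u_{f''}=0}.
\]
In the term of \eqref{eq:cayley} indexed by $\omega$, the operator $\Phi_f^{t_f}$ replaces the two factors belonging to $f$ by
\begin{equation}\label{eq:kernel}
1+t_f(-1)^{b_f(\omega)}=(1+t_f)\,z_f^{b_f(\omega)} .
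\end{equation}
So, up to a constant, it inserts a soft edge. Its effect on zeros is controlled by the following classical result.

\begin{lemma}[Asano--Ruelle \cite{Ruelle71}]\label{lem:AR}
Let $K_1,K_2\subseteq\C$ be closed sets not containing $0$. Suppose that $c_{00}+c_{10}u+c_{01}v+c_{11}uv\neq0$ whenever $u\notin K_1$ and $v\notin K_2$. Then $c_{00}+c_{11}t\neq0$ whenever $t\notin-K_1K_2$.
\end{lemma}

\begin{lemma}\label{lem:contract}
Let $S\subseteq E$, and let $P$ be obtained from $\widehat g$ by applying $\Phi_f^{t_f}$ for all $f\in S$.
\begin{enumerate}
\item[(a)] Suppose all $h_a$ are Hurwitz stable and $t_f\in\D$ for $f\in S$. Then $P\neq0$ when all remaining variables lie in $\D$.
\item[(b)] Suppose all $h_a$ are real stable, $s\in\R^F$, and $0\leq t_f<\exp(-|s_c+s_d|)$ for every $f\in S$ with ends $c,d$. Then $P\neq0$ when, for each factor $c$, the remaining variables at $c$ lie in $D(s_c)$.
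\end{enumerate}
\end{lemma}

\begin{proof}
For $S=\emptyset$, both parts follow from \eqref{eq:cayley} and Lemma~\ref{lem:local}. We add edges to $S$ one at a time. At each step we fix the other variables in their discs and apply Lemma~\ref{lem:AR}, with $K_1,K_2$ the complements of the two discs of the new edge $f$. It remains to check that $t_f\notin-K_1K_2$.

In (a), every element of $-K_1K_2$ has modulus at least $1$. In (b), the map $u\mapsto-1/u$ sends $K_1=\C\setminus D(s_c)$ into the closure of $D(-s_c)$. So for $u\in K_1$, the point $-t_f/u$ lies in the closed disc with diameter from $-it_f\exp(s_c)$ to $it_f\exp(-s_c)$. By hypothesis,
\[
t_f\exp(s_c)<\exp(-s_d)\qquad\text{and}\qquad t_f\exp(-s_c)<\exp(s_d),
\]
so this disc lies inside $D(s_d)$. Thus $-t_f/u\notin K_2$.
\end{proof}

For a hard edge, the discs at the two ends would have to be mirror images, $s_c=-s_d$. Around an odd cycle this forces $s=0$. A soft edge tolerates any mismatch smaller than $\log(1/t_f)$, and the proof below adds up this slack along the graph.

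\section{Proof of the Lower Bound}

We first state a correlation property, which we call APC, and show that it implies both theorems. We then derive it from stability.

\subsection{The APC}

For a $2\times2$ matrix $M$ with positive entries, Yule's coefficient is
\[
Y(M):=\frac{\sqrt{M_{00}M_{11}}-\sqrt{M_{01}M_{10}}}{\sqrt{M_{00}M_{11}}+\sqrt{M_{01}M_{10}}}\in(-1,1).
\]
It does not change when rows or columns are rescaled. If $M$ has a zero row or column, we put $Y(M):=0$.

Given strengths $t\in[0,1)^E$, a vector $x\in\R_{>0}^I$ and an edge $e$, define the \emph{cavity matrix}
\[
M^e_{\sigma\tau}:=\sum_{\omega:\ \omega_{e'}=\sigma,\ \omega_{e''}=\tau}g(\omega)\,x^\omega\prod_{f\neq e}z_f^{b_f(\omega)} .
\]
The support of $g$ is a product over the factors, and the ends of $e$ are distinct. Hence $M^e$ either is positive or has a zero row or column.

\begin{definition}[Approximate Positive Correlation]
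An NFG has the APC property for a family of cycles $\cC$ if the following holds. Whenever $t\in[0,1)^E$ and $r\in(0,1)$ satisfy $t^C\leq r$ for all $C\in\cC$, we have
\[
t_e\,Y(M^e)\ \geq\ -r\qquad\text{for all }e\in E\text{ and }x\in\R_{>0}^I.
\]
\end{definition}

For $\cC=\emptyset$ this asks for positive correlation between the halves of an edge, as does the IPC property of \cite{SV17}.

\begin{lemma}\label{lem:main}
Let $G$ have the APC property for $\cC$, and let $\gamma$ be a fractional transversal of $\cC$. For all $p\in[0,1]^I$ and $z\in(0,1]^E$,
\[
\emax\big(g\,z^b,p\big)\ \geq\ B_z(p)+\sum_{e\in E}2\gamma_e\sqrt{p_{e'}(1-p_{e'})}\,\log\Big(1-t_e^{1/\gamma_e}\Big).
\]
Here $g\,z^b$ is the function $\omega\mapsto g(\omega)z^{b(\omega)}$, and terms with $\gamma_e=0$ are zero.
\end{lemma}

\begin{lemma}[Stability implies APC]\label{lem:apc}
In both settings (R) and (H), the graph $G$ has the APC property for $\cC$.
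\end{lemma}

These lemmas are proved in Sections~\ref{ssec:main} and~\ref{ssec:apc}. We first deduce the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Apply Lemma~\ref{lem:main} at a maximizer $p$ of $B_z$. The left side is at most $\log Z(G_z)$. On the right, the logarithms are nonpositive and $2\sqrt{p_{e'}(1-p_{e'})}\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume $\gamma\leq1$, since truncating at $1$ preserves fractional transversals. Put $p_{e'}=p_{e''}=\beta_e$ and $\delta_e:=2\gamma_e\sqrt{\beta_e(1-\beta_e)}$. The distribution in which the two halves of $e$ always agree shows that $\emax(k_e,(\beta_e,\beta_e))\geq H(\beta_e)$. Hence $B_z(p)\geq B(\beta)$. Moreover $1-t_e^{1/\gamma_e}\geq1-t_e\geq z_e$ when $\gamma_e>0$. So Lemma~\ref{lem:main} gives
\[
\emax(g\,z^b,p)\geq B(\beta)+\sum_e\delta_e\log z_e\qquad\text{for all }z\in(0,1]^E .
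\]
Let $\mathcal N$ be the set of distributions on the support of $g$ with mean $p$. With $\lambda_e=-\log z_e$, the last inequality reads
\[
\inf_{\lambda\geq0}\ \max_{\nu\in\mathcal N}\ \Big[\cF(\nu)+\sum_e\lambda_e\big(\delta_e-\Ex_\nu b_e\big)\Big]\ \geq\ B(\beta).
\]
The set $\mathcal N$ is compact and convex. The bracket is continuous and concave in $\nu$, and affine in $\lambda$. By the minimax theorem, a single $\nu\in\mathcal N$ makes the bracket at least $B(\beta)$ for all $\lambda\geq0$. It satisfies (i). Letting $\lambda_e\to\infty$ gives (ii), and $\lambda=0$ gives (iii).

For the converse, take $C\in\cC$ with $\sum_{e\in C}\gamma_e<1$. Give each factor on $C$ the polynomial $x+y$, in the variables of its two edges of $C$. Give every other factor the polynomial $1$. If $C$ is even, which happens only in setting (H), replace one copy of $x+y$ by the Hurwitz stable polynomial $1+xy$. The vector $\beta$ equal to $1/2$ on $C$ and $0$ elsewhere has $B(\beta)=0$, so $Z_B(G)>0$. An odd number of factors on $C$ force their two half-edges to differ, and any remaining factor on $C$ forces them to agree. So every $\omega$ of positive weight breaks an edge of $C$. Therefore $\cF(\nu)>-\infty$ implies $\sum_{e\in C}\Ex_\nu b_e\geq1>\sum_{e\in C}\gamma_e$.
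\end{proof}

\subsection{Proof of the Lower Bound under APC}\label{ssec:main}

For a distribution $P$ on $\{0,1\}^2$, let $d(P):=P_{01}+P_{10}$ be the probability that the two coordinates differ.

\begin{lemma}\label{lem:table}
Let $P,Q$ be positive distributions on $\{0,1\}^2$ with the same marginals, and let $p$ be the mean of the first coordinate. Then
\[
d(P)-d(Q)\leq\sqrt{p(1-p)}\,\max\{0,\,Y(Q)-Y(P)\}.
\]
\end{lemma}

\begin{proof}
The distributions $T$ with these marginals form a segment, which we parametrize by $d(T)$. Along it, the off-diagonal entries have derivative $1/2$ and the diagonal entries have derivative $-1/2$. Let $X=\sqrt{T_{00}T_{11}}$ and $W=\sqrt{T_{01}T_{10}}$. At a positive $T$, the AM--GM inequality gives
\[
X'=-\frac{T_{00}+T_{11}}{4X}\leq-\frac12,
\qquad
W'=\frac{T_{01}+T_{10}}{4W}\geq\frac12 .
\]
By Cauchy--Schwarz, $X+W\leq\sqrt{(T_{00}+T_{01})(T_{11}+T_{10})}=\sqrt{p(1-p)}$. Hence
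\[
Y'=\frac{2(WX'-XW')}{(X+W)^2}\leq-\frac1{X+W}\leq-\frac1{\sqrt{p(1-p)}} .
\]
If $d(P)>d(Q)$, integrate from $Q$ to $P$. Otherwise there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
If $p$ lies outside the convex hull of the support of $g$, then $B_z(p)=-\infty$. By continuity, we may therefore assume that $p$ lies in the relative interior of this hull. We may also assume $\gamma>0$, because increasing $\gamma$ preserves fractional transversals and the right side is continuous in $\gamma\geq0$.

We switch the edges on gradually while holding the marginals $p$ fixed. For $r\in[0,1]$ put
\[
t_e(r):=\min\{t_e,\ r^{\gamma_e}\},
\]
and let $z(r)$ be the corresponding vector. The edge $e$ changes only while $r<r_e:=t_e^{1/\gamma_e}$. Since $\gamma$ is a fractional transversal,
\begin{equation}\label{eq:cycles}
t(r)^C\leq r\qquad\text{for all }C\in\cC .
\end{equation}
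Consider the continuous function
\[
U(r):=\emax\big(g\,z(r)^b,p\big)-B_{z(r)}(p).
\]
At $r=0$ every $z_e(r)$ equals $1$. The first term is then $\sum_a\emax(g_a,p_a)$, by subadditivity of entropy, and the last two sums in \eqref{eq:Bz} cancel. So $U(0)=0$.

Fix $r\in(0,1)$ different from all $r_e$. Let $P^e$ be the law of $(\omega_{e'},\omega_{e''})$ under the maximizer of $\emax(g\,z(r)^b,p)$. Let $Q^e$ be the maximizer of $\emax(k_e,(p_{e'},p_{e''}))$ at $z_e(r)$. In both programs the feasible set is compact and independent of $z$, the objective is affine in $\log z$, and the maximizer is unique. By the envelope theorem their values are continuously differentiable in $\log z$, and
\begin{equation}\label{eq:derivative}
U'(r)=\sum_{e:\ r<r_e}\big(d(P^e)-d(Q^e)\big)\,\frac{\mathrm d}{\mathrm dr}\log z_e(r).
\end{equation}

Fix an edge $e$ with $r<r_e$, and write $q=t_e(r)=r^{\gamma_e}$. Then
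\begin{equation}\label{eq:speed}
\frac{\mathrm d}{\mathrm dr}\log z_e(r)=-\frac{2}{1-q^2}\cdot\frac{\gamma_e\,q}{r}.
\end{equation}
The distributions $P^e$ and $Q^e$ have the same marginals. If one of these marginals is $0$ or $1$, then $P^e=Q^e$.

Otherwise both distributions are positive. Up to rescaling rows and columns, $Q^e$ is the matrix $k_e$, so $Y(Q^e)=q$. The global maximizer is proportional to $g(\omega)z(r)^{b(\omega)}x^\omega$ for some $x>0$. So $P^e$ is proportional to the entrywise product of $k_e$ and the cavity matrix $M^e$ formed with this $x$ and the strengths $t(r)$. The quantity $(1-Y)/(1+Y)$ is multiplicative under entrywise products. With $y=Y(M^e)$, this gives $Y(P^e)=(q+y)/(1+qy)$. By \eqref{eq:cycles} and APC we have $qy\geq-r$, and therefore
\[
Y(Q^e)-Y(P^e)=\frac{1-q^2}{q}\cdot\frac{-qy}{1+qy}\ \leq\ \frac{1-q^2}{q}\cdot\frac{r}{1-r}.
\]
Combining this with Lemma~\ref{lem:table}, \eqref{eq:derivative} and \eqref{eq:speed}, we obtain
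\[
U'(r)\ \geq\ -\sum_{e:\ r<r_e}\frac{2\gamma_e\sqrt{p_{e'}(1-p_{e'})}}{1-r}.
\]
Integrating over $[0,1]$ gives $U(1)\geq\sum_e2\gamma_e\sqrt{p_{e'}(1-p_{e'})}\log(1-r_e)$, as claimed.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:apc}}\label{ssec:apc}

\begin{proof}
Fix $t,r,x$ as in the definition of APC, and an edge $e$ with ends $a$ and $a^*$. Let $y=Y(M^e)$. We may assume $t_e>0$ and $y<0$, so that $M^e$ is positive.

Rescaling variables by positive numbers preserves both kinds of stability. We may therefore absorb $x$ into the local functions, and then rescale the two variables of $e$ so that $M^e_{00}=M^e_{11}$ and $M^e_{01}=M^e_{10}$. This does not change $y$. By \eqref{eq:kernel}, applying $\Phi_f^{t_f}$ to $\widehat g$ for all $f\neq e$ gives a positive multiple of
\begin{equation}\label{eq:twolegs}
\sum_{\sigma,\tau}M^e_{\sigma\tau}\big(1+(-1)^\sigma u\big)\big(1+(-1)^\tau v\big)=2\,(M^e_{00}+M^e_{01})\,(1+yuv).
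\end{equation}
Here $u$ and $v$ are the variables of $e$ at $a$ and $a^*$.

\medskip\noindent\emph{Setting (R).}
Give each edge $f$ the length $\ell_f:=\log(1/t_f)\in(0,\infty]$, and let $N:=\log(1/r)$. Call a walk even or odd according to its number of edges. An odd closed walk contains an odd cycle, so it has length at least $N$.

For a factor $c$, let $\rho_0(c)$ be the smaller of $N$ and the length of a shortest even walk in $G$ from $a$ to $c$. If there is no such walk, $\rho_0(c)=N$. Define $\rho_1(c)$ in the same way using odd walks. Fix $\theta\in(0,1)$ and put
\[
s_c:=\frac\theta2\big(\rho_1(c)-\rho_0(c)\big).
\]
Let $f$ be an edge with ends $c,d$. Appending $f$ to a walk changes its parity, so $|\rho_1(c)-\rho_0(d)|\leq\ell_f$ and $|\rho_1(d)-\rho_0(c)|\leq\ell_f$. Hence $|s_c+s_d|<\ell_f$. By Lemma~\ref{lem:contract}(b), the polynomial \eqref{eq:twolegs} has no zero in $D(s_a)\times D(s_{a^*})$.

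Let $u$ range over the positive imaginary numbers in $D(s_a)$, and $v$ over the negative imaginary numbers in $D(s_{a^*})$. Then $uv$ takes every value in the interval $(0,\exp(s_a-s_{a^*}))$. This interval must miss $-1/y$, so
\[
y\geq-\exp(s_{a^*}-s_a).
\]
Now $\rho_0(a)=0$ and $\rho_1(a)=N$. The edge $e$ itself shows that $\rho_1(a^*)\leq\ell_e$. An even walk from $a$ to $a^*$, followed by $e$, is an odd closed walk, so $\rho_0(a^*)\geq N-\ell_e$. Together these give
\[
s_a-s_{a^*}\geq\theta\,(N-\ell_e).
\]
Thus $y\geq-(r/t_e)^\theta$, and letting $\theta\to1$ proves $t_ey\geq-r$.

\medskip\noindent\emph{Setting (H).}
Keep the rescaled local functions fixed, and let the strengths be complex. For $\xi\in\D^{E\setminus\{e\}}$, apply $\Phi_f^{\xi_f}$ to $\widehat g$ for all $f\neq e$. Write the result as $c_{00}+c_{10}u+c_{01}v+c_{11}uv$, with coefficients that are polynomials in $\xi$. By Lemma~\ref{lem:contract}(a), it has no zero with $u,v\in\D$. Hence $c_{00}\neq0$, and
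\[
v\longmapsto\frac{c_{10}+c_{11}v}{c_{00}+c_{01}v}
\]
is holomorphic and bounded by $1$ on $\D$. By Cauchy's estimate, its derivative at $0$,
\[
\psi(\xi):=\frac{c_{00}c_{11}-c_{01}c_{10}}{c_{00}^2},
\]
has modulus at most $1$. The function $\psi$ is holomorphic in $\xi$, and $\psi(t)=y$ by \eqref{eq:twolegs}.

If the edges with $\xi_f\neq0$ do not connect $a$ to $a^*$, the contracted polynomial is a function of $u$ times a function of $v$, and so $\psi(\xi)=0$. It follows that in the Taylor series $\psi(\xi)=\sum_n\psi_n\xi^n$, the support of every multi-index $n$ with $\psi_n\neq0$ contains a path from $a$ to $a^*$. Such a path forms a cycle with $e$. Therefore $t^n\leq\pi:=r/t_e$ for all these $n$.

For $\Re w>0$ let $\chi(w):=\pi^{-w}\psi\big((t_f^w)_{f\neq e}\big)$, with $0^w=0$. This function is holomorphic and satisfies $|\chi(w)|\leq\pi^{-\Re w}$. For $\Re w\geq1$ we also have
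\[
|\chi(w)|\leq\sum_n|\psi_n|\,(t^n/\pi)^{\Re w}\leq\frac1\pi\sum_n|\psi_n|\,t^n<\infty .
\]
So $\chi$ is bounded. For $0<\varepsilon<1$, the Phragm\'en--Lindel\"of principle on the half-plane $\Re w\geq\varepsilon$ gives $|\chi(1)|\leq\pi^{-\varepsilon}$. Letting $\varepsilon\to0$, we get $y\geq-\pi=-r/t_e$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Let $A_j:=Z_0(G)+\dots+Z_j(G)$. We first show that $(A_{2j})_{j\geq0}$ and $(A_{2j+1})_{j\geq0}$ are log-concave.

In both settings the local polynomials are Hurwitz stable. By \eqref{eq:kernel} and Lemma~\ref{lem:contract}(a) with $S=E$, the real polynomial
\[
V(z):=(1+z)\sum_jZ_j(G)z^j
\]
has no zero with $\Re z>0$. For such $z$ and any root $\lambda$ of $V$, we have $|z-\lambda|\geq|z+\overline\lambda|$, with strict inequality for $\lambda=-1$. Multiplying over the roots gives $|V(z)|>|V(-z)|$. So $V(z)\pm V(-z)$ can vanish only on the imaginary axis.

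Write $V(z)=V_0(z^2)+zV_1(z^2)$. Then $V_0$ and $V_1$ have only real nonpositive roots. By Newton's inequalities their coefficient sequences are log-concave without internal zeros. The partial sums of such sequences are log-concave, and here they are $(A_{2j})$ and $(A_{2j+1})$.

Now take $\omega\sim\nu$, with $\nu$ from Theorem~\ref{thm:hard}. Let $J$ be the number of broken edges, rounded up to an integer of the same parity as $k$. Then $\Ex J\leq k$. Conditioning on $J$ gives
\[
B(\beta)\leq\cF(\nu)\leq\mathrm{Ent}(J)+\Ex\log A_J ,
\]
where $\mathrm{Ent}$ is Shannon entropy. On this parity class $\log A_j$ is concave and nondecreasing, so $\Ex\log A_J\leq\log A_k$. A nonnegative integer random variable with mean at most $\mu$ has entropy at most $1+\log(1+\mu)$. Applying this to $\lfloor J/2\rfloor$ gives $\mathrm{Ent}(J)\leq1+\log(1+k/2)\leq\log(2k+4)$.
\end{proof}

For Corollary~\ref{cor:gauge} we use a gauge transformation \cite{CC06}, in the following form.

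\begin{lemma}\label{lem:gauge}
Let $G$ and $\widetilde G$ be NFGs on the same graph, with local functions $g_a$ and $\widetilde g_a$. Let $T$ be a real $2\times2$ matrix such that
\[
g_a(\sigma)=\sum_\tau\widetilde g_a(\tau)\prod_{j\in\partial a}T_{\sigma_j\tau_j}\quad\text{for all }a,
\qquad
T^{\mathsf T}T=c\begin{pmatrix}1&z\\z&1\end{pmatrix},
\]
where $c>0$ and $z\in(0,1]$. Then $Z(G)=c^mZ(\widetilde G_z)$ and $Z_B(G)=c^mZ_B(\widetilde G_z)$.
\end{lemma}

\begin{proof}
The first identity follows by summing over $\sigma_e$ on each edge. For the second we use Vontobel's theorem \cite{Vontobel13}: every NFG satisfies
\[
Z_B(G)=\limsup_{n\to\infty}\big(\Ex\,Z(G^{(n)})\big)^{1/n},
\]
where $G^{(n)}$ is the $n$-fold cover defined by independent uniform permutations on the edges. A product of two independent uniform permutations is uniform. So a random cover of $\widetilde G_z$ is the softening of a random cover of $\widetilde G$. Now apply the first identity to each cover.
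\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauge}]
In each case we construct $\widetilde G$ as in Lemma~\ref{lem:gauge}, with $z$ corresponding to the stated strength $t$, and apply Theorem~\ref{thm:soft}.

(a) We claim that $h_a(x-\mathbf 1/\Lambda)$ has nonnegative coefficients. Identify subsets of $\partial a$ with their indicator vectors. The coefficient of $x^S$ is $\phi(-1/\Lambda)$, where $\phi(s):=(\partial_Sh_a)(s\mathbf 1)$.

Suppose $\phi\not\equiv0$. Then $\phi$ has nonnegative coefficients and only real roots, since differentiating and identifying variables preserve stability. Real stability also makes $g_a$ log-submodular \cite{BBL09}. In particular,
\[
g_a(S\cup S')\,g_a(\emptyset)\leq g_a(S)\,g_a(S')\qquad\text{for disjoint }S,S'.
\]
Hence $\phi(0)=g_a(S)>0$ and $\phi'(0)\leq\Lambda\phi(0)$. So $\phi(s)=\phi(0)\prod_j(1+\lambda_js)$ with $\lambda_j\geq0$ and $\sum_j\lambda_j\leq\Lambda$. This gives $\phi(-1/\Lambda)\geq0$, as claimed.

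Put $z=(1+\Lambda^2)^{-1/2}$. Let $\widetilde G$ have the local polynomials $\widetilde h_a(y):=h_a\big((y/z-\mathbf 1)/\Lambda\big)$. They are real stable with nonnegative coefficients, so $\widetilde G$ is in setting (R). Since $h_a(x)=\widetilde h_a(z\mathbf 1+z\Lambda x)$, we may take
\[
T=\begin{pmatrix}1&z\\0&z\Lambda\end{pmatrix},\qquad T^{\mathsf T}T=\begin{pmatrix}1&z\\z&1\end{pmatrix}.
\]

(b) Let $\widetilde g_a(\tau):=h_a\big((R(-1)^{\tau_j})_j\big)$. These values are nonnegative, because $h_a(0)>0$ and $h_a$ has no zero in the cube $(-R,R)^{\partial a}$. The local polynomial of $\widetilde g_a$ is $\prod_j(1+y_j)\cdot h_a\big(R\frac{1-y}{1+y}\big)$. It is Hurwitz stable, so $\widetilde G$ is in setting (H). We may take
\[
T=\frac12\begin{pmatrix}1&1\\R^{-1}&-R^{-1}\end{pmatrix},\qquad
T^{\mathsf T}T=\frac14\begin{pmatrix}1+R^{-2}&1-R^{-2}\\1-R^{-2}&1+R^{-2}\end{pmatrix},
\]
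which corresponds to $t=R^{-2}$.
\end{proof}

\appendix

\section{Examples (Odd Cycles and Regular Subgraphs)}\label{sec:examples}

\paragraph{Odd cycles.}
Let $G$ be an odd cycle $C$ with $h_a=x+y$ at every factor, and let $t\in(0,1)^E$. The transfer matrices of all factors of $G_z$ have the eigenvectors $(1,1)$ and $(1,-1)$. Hence
\[
Z(G_z)=\prod_e(1+z_e)-\prod_e(1-z_e)=(1-t^C)\prod_e(1+z_e).
\]
Evaluating \eqref{eq:Bz} at $p\equiv1/2$ gives $Z_B(G_z)\geq\prod_e(1+z_e)$. For the fractional transversal $\gamma_e=\log t_e/\log t^C$, the product in Theorem~\ref{thm:soft} equals $1-t^C$. So the theorem holds with equality, and the same is true for disjoint unions of such cycles.

The monomer--dimer model on a cycle, with activity $\Lambda^2/4$, has $h_a=1+\frac\Lambda2(x+y)$. The transformation in the proof of Corollary~\ref{cor:gauge}(a) turns this polynomial into a multiple of $x+y$. So that bound is attained as well.

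\paragraph{Regular subgraphs.}
Take a $d$-regular graph on $n$ vertices with no odd cycle shorter than $L$, and let $0<s<d$. Put the elementary symmetric polynomial of degree $s$, which is real stable, at every vertex. Then $Z(G)$ counts the $s$-regular spanning subgraphs, and it may be zero. For $\beta\equiv s/d$ we have $B(\beta)=n\log\binom ds-mH(s/d)$.

Let $k=\big\lceil n\sqrt{s(d-s)}/L\big\rceil+1$. By Corollary~\ref{cor:count}, there are at least
\[
\frac1{2k+4}\left[\binom ds\Big(\frac sd\Big)^{s/2}\Big(1-\frac sd\Big)^{(d-s)/2}\right]^n
\]
ways for each vertex to select $s$ of its edges so that at most $k$ edges are selected by exactly one endpoint.

\end{document}
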